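# Implicit Bias and Benign Overfitting under Convex Constraints

Claude

*Autonomous unpublished manuscript*

# Abstract

Gradient descent on an overparametrised linear model can fit noisy data exactly and still generalise. The known explanations use the fact that its limit minimises a norm. Once the iterates are projected onto a convex set, this fact is lost and the limit depends on the whole trajectory. We determine the implicit bias and the generalisation of projected gradient descent for Gaussian features with many directions of low variance. Suppose that the constraint only weakly couples these directions to the leading ones. We prove that the algorithm overfits benignly whenever a feasible interpolator of moderate norm exists, whatever the shape of the constraint set. Under a strict feasibility condition, we also show that its limit is approximately that of a problem with a single observation. Finally, we construct examples in which the algorithm is consistent and the minimum norm feasible interpolator is not, and conversely.

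# Chapter 1

# Introduction

## 1.1 Motivation and Literature Review

Why can a predictor which fits noise still generalise? In linear regression the answer has two steps. First, gradient descent converges to the interpolator closest to its initialisation, and mirror descent does the same in a Bregman divergence (Gunasekar et al. [10]). Second, one analyses the solution of this minimisation problem. Bartlett et al. [1] identify the covariance matrices for which the minimum Euclidean norm interpolator is consistent, which is called *benign overfitting*. Koehler et al. [12] treat general norms. Oravkin and Rebeschini [16] and Varma and Hassibi [18] search for the best implicit bias.

Our starting point is the dissertation [5], which attempts the first step in the presence of a convex constraint $\mathcal C$. Writing $\mathcal G$ for the set of interpolators and $w_1$ for the initialisation, the natural candidate for the limit is

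$$W^\dagger=\operatorname*{arg\,min}_{w\in\mathcal G\cap\mathcal C}\|w-w_1\|. \tag{1.1}$$

This is correct for affine constraints [10], but [5, Example 2.12] shows that it can fail for a ball. The generalisation results of [5] are accordingly unconstrained. Similar obstacles to a variational description appear in Dauber et al. [8] and Vardi and Shamir [17]. Two questions remain.

**Question 1.** For typical data and a general convex constraint, which interpolator does projected gradient descent select?

**Question 2.** Does this interpolator overfit benignly?

Existing methods do not answer them. The limit is at most twice as far from $w_1$ as $W^\dagger$ is, by the argument used in [17]. However, interpolators with twice the minimal norm can have excess risk three times the noise variance (Zhou et al. [20]), so uniform convergence over a norm ball is not enough. Mean-field descriptions and risk estimates along a trajectory (Celentano et al. [6], Bellec and Tan [3]) concern a bounded time horizon. The bounds of Wegel et al. [19] for general convex bodies concern early stopping.

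We answer both questions in the regime of benign overfitting.

- **Implicit bias.** Under weak coupling and strict feasibility, the $n$ observations can be replaced by one, their noise-weighted sum (Theorem 2.2). Without weak coupling they can be replaced by $k+1$, where $k$ is the number of leading directions (Proposition 2.6).
- **Generalisation.** Our main result, Theorem 3.3, proves benign overfitting for every weakly coupled convex set. It needs no smoothness, symmetry or strict feasibility, and only the order of magnitude of the norm of some feasible interpolator.
- **Separation.** Without weak coupling, studying (1.1) can give the wrong answer in either direction (Theorem 3.6).

## 1.2 A Note on Organisation and Originality

Chapter 2 concerns Question 1 and Chapter 3 concerns Question 2. Appendix A states the standard results that we use.

To our knowledge, the results listed above are new. Several ingredients are borrowed. Fejér monotonicity is classical (Bauschke and Combettes [2]). Comparing a discrete scheme with a flow through variational inequalities follows Nochetto et al. [15]. That high dimension makes different procedures agree is familiar from Hsu et al. [11], and surrogate predictors are used by Negrea et al. [14]. Perturbing a Gaussian vector by a small rotation is a standard device (Chatterjee [7]). The main new tool is Lemma 3.5, which takes over the role of norm minimality.

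## 1.3 Problem Setup

Let $\mathbf X\in\mathbb R^{n\times d}$ have i.i.d. rows $X_i\sim\mathcal N(0,\mathbf c)$ and let

$$Y=\mathbf Xw^*+\xi .$$

The noise $\xi\ne0$ is independent of $\mathbf X$ and otherwise arbitrary. We condition on it throughout and put $\sigma^2=\|\xi\|^2/n$, where $\|\cdot\|$ is the Euclidean or operator norm. With $\|v\|_{\mathbf c}^2=v^T\mathbf cv$, the empirical risk, the excess risk and the set of interpolators are

$$R(w)=\tfrac1n\|Y-\mathbf Xw\|^2,\qquad \mathcal E(w)=\|w-w^*\|_{\mathbf c}^2,\qquad \mathcal G=\{w:\mathbf Xw=Y\}.$$

Let $\mathcal C$ be a closed convex set containing $w^*$, with Euclidean projection $\Pi_{\mathcal C}$.

**Algorithm 1:** Projected Gradient Descent

**Input:** $W_1=w_1\in\mathcal C$ and a stepsize $0<\eta\le n/(2\|\mathbf X\|^2)$;
**for** $t\in\mathbb N$ **do** $\;W_{t+1}=\Pi_{\mathcal C}(W_t-\eta\nabla R(W_t))$.

We call such stepsizes *admissible* and denote the limit by $W_\infty$. Projected mirror descent with a quadratic mirror map $w^T\mathbf mw/2$ is Algorithm 1 in the coordinates $\mathbf m^{1/2}w$, so it is covered as well.

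Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf c$. Fix $k\ge0$ with $\Lambda:=\sum_{i>k}\lambda_i>0$. Let $P$ be the projection onto the span of the first $k$ eigenvectors, the *head*, and let $Q=I-P$ be the projection onto the *tail*. Define

$$\rho_0=\sigma\sqrt{n/\Lambda},\qquad \mathcal S=\{u:Pu=0,\ w^*+u\in\mathcal C\},\qquad \omega(\rho)=\frac{1}{\sigma\sqrt n}\,\mathbb E\sup_{u\in\mathcal S,\,\|u\|\le\rho}\langle X_1,u\rangle .$$

The function $\omega$ is continuous, concave and nondecreasing, with $0\le\omega(\rho)\le\rho/\rho_0$. Roughly, an unconstrained tail needs norm $\rho_0$ to fit the noise. A constrained tail can fit it with norm $\rho$ when $\omega(\rho)>1$.

**Definition 1.1.** $\mathcal C$ is *$\theta$-coupled* if for every $w\in\mathcal C$, with $\beta=\|P(w-w^*)\|_{\mathbf c}/\sigma$,

$$\operatorname{dist}\big(Q(w-w^*),\,(1+\theta\beta)\mathcal S\big)\le\theta\beta\rho_0 .$$

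The condition weakens as $\theta$ grows. For small $\theta$, it says that an error in the head buys little additional room in the tail. It places no restriction on $\mathcal S$.

**Example 1.2.**

1. The product of any convex subset of the head and any convex subset of the tail is $0$-coupled.
2. If $\mathcal C$ contains $w^*+z$ for all $z$ in the head with $\|z\|_{\mathbf c}\le\sigma/\theta$, then it is $\theta$-coupled. Indeed, average $w$ and $w^*-P(w-w^*)/(\theta\beta)$ with weights proportional to $1$ and $\theta\beta$.
3. If $\operatorname{dist}(w,w^*+\mathcal S)\le L\|P(w-w^*)\|_{\mathbf c}$ on $\mathcal C$, then one can take $\theta=L\sqrt{\Lambda/n}$. For instance, this holds if $\mathcal C$ is a cone and every $z$ in the head equals $Pb$ for some $b\in\mathcal C$ with $\|b\|\le L\|z\|_{\mathbf c}$.

We will use the following conditions on a radius $\rho$ and a small number $\delta$:

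$$k\le\delta^2n,\qquad \lambda_{k+1}\rho^2\le\delta^2\sigma^2, \tag{1.2}$$

$$\|w_1-w^*\|^2+2\eta\sigma^2\le\delta^2\rho^2. \tag{1.3}$$

We write $K$ for absolute constants, which may change between occurrences, and $a\lesssim b$ for $a\le Kb$. The absolute constant $\delta_0>0$ is sufficiently small. *With high probability* means with probability at least $1-Ke^{-n\delta^2}$.

# Chapter 2

# Implicit Bias

## 2.1 Reduction to a Single Observation

Imagine a point which is pushed by a constant force $g$ and slides along the boundary of $\mathcal S$ whenever it meets it.

**Definition 2.1.** The *sliding path* with force $g$ is the Lipschitz curve $x:[0,\infty)\to\mathcal S$ with $x(0)=0$ whose right derivative satisfies

$$\langle g-x'(\tau),\,z-x(\tau)\rangle\le0\qquad\text{for all }z\in\mathcal S,\ \tau\ge0. \tag{2.1}$$

Its *height* is $h(\tau)=\langle g,x(\tau)\rangle$.

Existence, uniqueness and basic properties are in Proposition A.2. Take $g=Q\mathbf X^T\xi$ and stop the path when its height reaches $\|\xi\|^2$. Let $\mathcal P$ be the stopped path translated by $w^*$, and let $W^\circ$ be its endpoint. Up to a change of time, $\mathcal P$ is the trajectory of projected gradient flow on $w^*+\mathcal S$ for the single observation $(\sum_i\xi_iX_i,\sum_i\xi_iY_i)$.

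**Theorem 2.2.** Let $\omega(\rho)=1+s$ with $0<s\le1$, and put $\kappa=\rho/\rho_0$. Let $0<\delta\le\delta_0s$ satisfy (1.2) and let $\mathcal C$ be $\delta$-coupled. With high probability, every run of Algorithm 1 which satisfies (1.3) converges to a point of $\mathcal G\cap\mathcal C$, and

$$\|W_\infty-W^\circ\|^2+\sup_t\operatorname{dist}(W_t,\mathcal P)^2\lesssim\frac{\rho^2}{s^3}\min\Big\{\delta,\ \kappa^2\delta^2\log\frac1\delta\Big\}.$$

If $\mathcal S$ is a cone or a box, then $x(\tau)=\Pi_{\mathcal S}(\tau g)$, so $W^\circ$ is explicit. In general the path remembers the faces it has visited, as we will see in Section 3.3.

## 2.2 Comparison with the Sliding Path

We first normalise the problem. Fix $\rho\ge\rho_0$ and $\delta\le\delta_0$ satisfying (1.2), and put

$$v=\frac{w-w^*}{\rho},\quad \mathcal K=\frac{\mathcal C-w^*}{\rho},\quad \mathbf A=\frac{\rho\mathbf X}{\sigma\sqrt n},\quad y=\frac{\xi}{\sigma\sqrt n},\quad \zeta=\frac{2\eta\sigma^2}{\rho^2},\quad\kappa=\frac\rho{\rho_0}.$$

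In normalised arguments, $\mathcal S$ stands for $\mathcal S/\rho$ and $\omega(a)$ for $\omega(a\rho)$. We write $\mathcal S_a=\{u\in\mathcal S:\|u\|\le a\}$. With $r(v)=y-\mathbf Av$ and $r_t=r(v_t)$, the algorithm becomes

$$v_{t+1}=\Pi_{\mathcal K}(v_t+\zeta\mathbf A^Tr_t),\qquad \zeta\|\mathbf A\|^2\le1 .$$

A *solution* is a point $z\in\mathcal K$ with $r(z)=0$. Condition (1.3) gives $\|v_1\|\le\delta$ and $\zeta\le\delta^2$. With $\beta(v)=\rho\|Pv\|_{\mathbf c}/\sigma$, we have

$$\mathcal E(w)/\sigma^2\le\beta(v)^2+\delta^2\|v\|^2. \tag{2.2}$$

By rotational invariance, we may assume that $y$ is the first basis vector. The matrices $\mathbf H=\mathbf AP$ and $\mathbf B=\mathbf AQ$ are independent. Let $g$ be the first row of $\mathbf B$ and let $\mathbf Z$ consist of the other rows. Each row has covariance of norm at most $\delta^2/n$.

Let $x$ be the sliding path with force $g$ and put $\tau_*=\inf\{\tau:h(\tau)\ge1\}$. Then $x_*=x(\tau_*)$ corresponds to $W^\circ$. Importantly, the path is independent of $\mathbf Z$.

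By Proposition A.1, the following *good event* has high probability.

- **(G1)** $\|\mathbf Hv\|\ge(1-3\delta)\beta(v)$ and $|\langle y,\mathbf Hv\rangle|\le3\delta\beta(v)$ for all $v$.
- **(G2)** $\|\mathbf B\|\le2\kappa$, and $|\sup_{u\in\mathcal S_a}\langle q,\mathbf Bu\rangle-\omega(a)|\le3a\delta$ for all unit vectors $q$ and $a\in\{\frac12,1,3\}$.
- **(G3)** If $\tau_*<\infty$, then $\|\mathbf Zx(\tau)\|\le4\delta\sqrt{\tau_*}$ for all $\tau\le\tau_*$.

For (G3), condition on $g$. The stopped path has length at most $\sqrt{\tau_*}$, so its radius is at most $\sqrt{\tau_*}$ and its width is at most $\delta\sqrt{\tau_*}$. By separation of convex sets, (G2) implies

$$\mathbf B\mathcal S_a\supseteq\{q\in\mathbb R^n:\|q\|\le\omega(a)-3a\delta\}. \tag{2.3}$$

The next three statements are deterministic and assume the good event.

**Lemma 2.3.**

1. If $\|v_1\|\le1$ and a solution of norm at most $1$ exists, then $\|v_t\|\le3$ for all $t$, and $v_t$ converges to a solution $v_\infty$.
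2. Let $\omega(1)\le2$ and let $\mathcal C$ be $\delta$-coupled. Every $v\in\mathcal K$ with $\|v\|\le3$ can be written as $Qv=u+b$, where

$$u\in\mathcal S_3,\qquad\|b\|\le4\delta\beta(v),\qquad\|\mathbf Bb\|\le9\delta\beta(v).$$

Moreover,

$$\beta(v)\lesssim1+\|r(v)\|,\qquad \langle g,u\rangle\ge1-\langle y,r(v)\rangle-12\delta\beta(v). \tag{2.4}$$

*Proof.* For $z\in\mathcal K$, the characterisation of the projection gives

$$\|v_{t+1}-z\|^2\le\|v_t-z\|^2-\|v_{t+1}-v_t\|^2+2\zeta\langle r_t,r(z)-r_{t+1}\rangle .$$

Since $\|v_{t+1}-v_t\|^2\ge\zeta\|r_{t+1}-r_t\|^2$, we obtain

$$\|v_{t+1}-z\|^2\le\|v_t-z\|^2+\zeta\big(2\langle r_t,r(z)\rangle-\|r_t\|^2-\|r_{t+1}\|^2\big). \tag{2.5}$$

Hence the distance to each solution is nonincreasing, $\|v_t\|\le3$ and $r_t\to0$. Any cluster point is a solution and is therefore the limit.

For the second part, write $\beta=\beta(v)$. Definition 1.1 gives $Qv=(1+\delta\beta)u+b'$ with $u\in\mathcal S$ and $\|b'\|\le\delta\beta/\kappa$. Thus $\|u\|\le3$. By concavity $\omega(3)\le6$, so $\|\mathbf Bu\|\le7$ by (G2). The vector $b=\delta\beta u+b'$ satisfies the stated bounds. Both inequalities in (2.4) now follow from (G1) and

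$$y-r(v)=\mathbf Hv+\mathbf Bu+\mathbf Bb.\qquad\square$$

**Lemma 2.4.** Let $\omega(3)\ge1+s$, where $s\le1$ and $\delta\le\delta_0s$.

1. We have $\tau_*\le18/s$, and $\|x'(\tau)\|\ge s/12$ whenever $h(\tau)\le1+s/4$.
2. In the setting of Lemma 2.3(1), $\|v_t-v_\infty\|^2\le16(1-\zeta s^2/144)^{t-1}$.

*Proof.* By (2.3), $\mathbf B\mathcal S_3$ contains the ball of radius $1+s/2$. Choose $z\in\mathcal S_3$ with $\langle g,z\rangle=1+s/2$. As long as $h\le1+s/2$, (2.1) shows that $\|x-z\|$ is nonincreasing, and that

$$3\|x'\|\ge\langle x',z-x\rangle\ge1+s/2-h .$$

This gives the bound on the speed. As $h'=\|x'\|^2$, the function $(1+s/2-h)^{-1}$ grows at rate at least $1/9$, which gives $\tau_*\le18/s$.

Let $\Delta_t$ be the distance from $v_t$ to the set of solutions. If $r_t\ne0$, choose $u\in\mathcal S_3$ with $r(u)=-sr_t/(2\|r_t\|)$. The segment from $v_t$ to $u$ contains a solution at a fraction at most $2\|r_t\|/s$ of its length. Hence $\Delta_t\le12\|r_t\|/s$, and (2.5) gives

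$$\Delta_{t+1}^2\le(1-\zeta s^2/144)\Delta_t^2.$$

Finally, $\Delta_1\le2$ and $\|v_t-v_\infty\|\le2\Delta_t$, because distances to solutions are nonincreasing. □

**Proposition 2.5.** Let $\omega(1)\le2$ and $\omega(3)\ge1+s$, where $s\le1$ and $\delta\le\delta_0s$. Assume that $\mathcal C$ is $\delta$-coupled, that (1.3) holds and that a solution of norm at most $1$ exists. Then

$$\|v_\infty-x_*\|^2+\sup_t\operatorname{dist}\big(v_t,x([0,\tau_*])\big)^2\lesssim s^{-3}\min\{\delta,\ \kappa^2\delta^2\log(1/\delta)\}.$$

*Proof.* We run the path on a discrete clock. Put $\tau_1=0$ and let $\tau_{t+1}\in[\tau_t,\tau_*]$ solve

$$\tau_{t+1}=\tau_t+\zeta\big(1-h(\tau_{t+1})\big),$$

which is possible by continuity. Write $x_t=x(\tau_t)$, $\alpha_t=1-h(\tau_t)$ and $d_t=\alpha_t-\alpha_{t+1}$. Lemma 2.4 gives $d_t\ge\zeta s^2\alpha_{t+1}/144$ and $\|x_t-x_*\|\le12\alpha_t/s$. Hence there is $N$ with $N\zeta\lesssim s^{-2}\log(1/\delta)$ such that

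$$\|x_t-x_*\|\le\delta\quad\text{and}\quad\|v_t-v_\infty\|\le\delta\qquad\text{for all }t\ge N.$$

It therefore suffices to bound $D=\max_{t\le N}D_t$, where $D_t=\|v_t-x_t\|^2$. By (G3),

$$r(x_t)=\alpha_ty-e_t,\qquad e_t\perp y,\qquad\|e_t\|\le\varepsilon_0:=K\delta/\sqrt s. \tag{2.6}$$

Let $\ell_t$ be the length of the path between $\tau_t$ and $\tau_{t+1}$, and put $q_t=\tau_{t+1}-\tau_t+\ell_t$. Cauchy–Schwarz gives $\ell_t^2\le\zeta d_t$. As $\sum_td_t\le1$, we have

$$q_t\le2\delta,\qquad\sum_tq_t\lesssim1/s,\qquad\sum_tq_t^2\lesssim\zeta/s. \tag{2.7}$$

First we move the path and keep $v_t$ fixed. Write $\beta_t=\beta(v_t)$ and $Qv_t=u_t+b_t$ as in Lemma 2.3. Since $x'$ lies in the tail, (2.1) gives

$$\frac{d}{d\tau}\|x-v_t\|^2\le2\big(h-\langle g,u_t\rangle\big)+2\|x'\|\|b_t\| .$$

Integrating and using (2.4),

$$\|v_t-x_{t+1}\|^2\le D_t+2\zeta\alpha_{t+1}\big(\langle y,r_t\rangle-\alpha_{t+1}\big)+K\delta\beta_tq_t .$$

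Next we move the iterate, using (2.5) with $z=x_{t+1}$. With $p_t=r_t-\alpha_{t+1}y$, the main terms of the two inequalities combine into a square:

$$D_{t+1}-D_t\le-2\zeta\|p_t\|^2+2\zeta\varepsilon_0\|p_t\|+\zeta\big(\|r_t\|^2-\|r_{t+1}\|^2\big)+K\delta\beta_tq_t. \tag{2.8}$$

We bound $\beta_t$ in two ways. By (2.4), $\beta_t\lesssim1+\|p_t\|$. Also, (2.6) gives $\mathbf Hv_t=d_ty-e_t-p_t-\mathbf B(v_t-x_t)$. Together these show that, for $t\le N$,

$$\beta_t\lesssim\|p_t\|+d_t+\varepsilon_0+\mu,\qquad\mu:=\min\{1,\kappa\sqrt D\}.$$

The negative term in (2.8) absorbs the terms linear in $\|p_t\|$, at a cost of $\zeta\varepsilon_0^2+K\delta^2q_t^2/\zeta$. The third term telescopes, and $\zeta\|r_1\|^2\le2\zeta+2\|v_1\|^2\le4\delta^2$. Summing (2.8) and using (2.7) and $D_1\le\delta^2$ gives

$$D\lesssim s^{-3}\delta^2\log(1/\delta)+\delta\mu/s .$$

The two claimed bounds follow from $\mu\le1$ and $\mu\le\kappa\sqrt D$, respectively. □

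*Proof of Theorem 2.2.* Since $\omega(\rho)>1$, we have $\rho\ge\rho_0$. After normalising, $\omega(3)\ge\omega(1)=1+s$, and (2.3) provides a solution in $\mathcal S_1$. Apply Lemma 2.3 and Proposition 2.5. □

## 2.3 Constraints with Arbitrary Coupling

What survives if the constraint ties the head to the tail? The head can then be displaced while the noise is being fitted, and we need one more observation for each of its directions.

Let $\mathbf M$ be the projection of $\mathbb R^n$ onto the span of $\xi$ and the columns of $\mathbf XP$. It has rank at most $k+1$. Let $\overline W_\infty$ be the limit of Algorithm 1, with the same $w_1$ and $\eta$, for the risk $\frac1n\|\mathbf M(Y-\mathbf Xw)\|^2$.

**Proposition 2.6.** Let $\omega(\rho)\ge1+s$ with $0<s\le1$, and let $0<\delta\le\delta_0s$ satisfy (1.2). Fix deterministic $\eta>0$ and $w_1\in\mathcal C$ with $\|w_1-w^*\|\le\rho$. With high probability, if $\eta$ is admissible, then

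$$\frac{\|W_\infty-\overline W_\infty\|^2}{\rho^2}+\frac{\|W_\infty-\overline W_\infty\|_{\mathbf c}^2}{\kappa^2\sigma^2}\lesssim\frac{\delta^2}{s^2}\log\frac1\delta .$$

*Proof.* On the good event, (2.3) provides a solution in $\mathcal S_1$. Lemmas 2.3(1) and 2.4(2) hold with the same proofs for the reduced iterates $\bar v_t$, with $\mathbf{MA}$ in place of $\mathbf A$. Thus both sequences have norm at most $3$. They are within $\delta$ of their limits at a deterministic time $N$ with $N\zeta\lesssim s^{-2}\log(1/\delta)$.

Put $e_t=(I-\mathbf M)\mathbf B\bar v_t$ and $z_t=v_t-\bar v_t$. The reduced residual is $r(\bar v_t)+e_t$. Since projections are nonexpansive and $\zeta\|\mathbf A\|^2\le1$,

$$\|z_{t+1}\|^2\le\|z_t-\zeta\mathbf A^T(\mathbf Az_t+e_t)\|^2\le\|z_t\|^2+\zeta\|e_t\|^2 .$$

Condition on $\mathbf H$ and $\mathbf{MB}$. These determine the $\bar v_t$, while $(I-\mathbf M)\mathbf B$ remains Gaussian. When all $\|\bar v_t\|\le3$, the quantity $(\sum_{t\le N}\|e_t\|^2)^{1/2}$ has mean at most $3\delta\sqrt N$ and is $3\delta\sqrt{N/n}$-Lipschitz in the underlying standard Gaussian variables. Hence it is at most $K\delta\sqrt N$ with high probability, and likewise $\|e_\infty\|\lesssim\delta$.

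This bounds $\|z_\infty\|$. The bound in $\|\cdot\|_{\mathbf c}$ follows from $\mathbf Hz_\infty=-e_\infty-\mathbf Bz_\infty$, (G1), (G2) and (1.2). □

# Chapter 3

# Generalisation

## 3.1 Constraints of Bounded Cost

The ratio $\kappa$ measures how much the constraint increases the norm needed to fit the noise. When it is moderate, the implicit bias gives a rate directly.

**Theorem 3.1.** In the setting of Theorem 2.2, with high probability,

$$\mathcal E(W_\infty)\lesssim\sigma^2\,\frac{\kappa^4}{s^3}\,\delta^2\log\frac1\delta .$$

*Proof.* We have $\mathbf Av_\infty=y$ and $\mathbf Ax_*=y+(0,\mathbf Zx_*)$. Hence

$$\mathbf Hv_\infty=-(0,\mathbf Zx_*)-\mathbf B(v_\infty-x_*),$$

so $\beta(v_\infty)\lesssim\delta/\sqrt s+\kappa\|v_\infty-x_*\|$. Apply Proposition 2.5 and (2.2). □

**Example 3.2.** Consider nonnegative least squares with diagonal $\mathbf c$, any $w^*\ge0$ and $w_1=0$. The orthant is $0$-coupled and $\omega(\rho)\ge\rho/(3\rho_0)$, so we may take $s=1$ and $\kappa\le6$. For small $\delta$, Theorem 3.1 bounds the excess risk, up to a logarithmic factor, by

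$$\sigma^2\Big(\frac kn+\frac{n\lambda_{k+1}}{\Lambda}\Big)+\frac\Lambda n\big(\|w^*\|^2+\eta\sigma^2\big).$$

## 3.2 Benign Overfitting for General Convex Sets

Theorem 3.1 is uninformative when $\kappa$ is large, and the difficulty is real. A thin part of $\mathcal S$ of very high dimension can change the fitted values substantially at almost no cost in norm. Closeness to $W^\circ$ then does not by itself prevent the tail from hiding a large error in the head. The theorem also degenerates at the threshold of feasibility, where $s\to0$. Our main result removes both restrictions.

**Theorem 3.3.** Let $\bar\rho\ge\rho_0$ and $0<\delta\le\delta_0$ satisfy (1.2), and let $\mathcal C$ be $\delta$-coupled. Put $\rho_*=\max\{\rho\le\bar\rho:\omega(\rho)\le1\}$, so that $\rho_*\ge\rho_0$. With high probability, the following holds.

If $\mathcal G\cap\mathcal C$ contains a point within distance $\bar\rho$ of $w^*$, then every run of Algorithm 1 satisfying (1.3) with $\rho=\rho_*$ converges to a point $W_\infty\in\mathcal G\cap\mathcal C$, and

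$$\mathcal E(W_\infty)\le\frac{K\sigma^2}{\log(1/\delta)} .$$

The constant does not depend on $\mathcal C$, on $\mathbf c$ or on the dimension.

**Corollary 3.4.** Consider a sequence of problems with $n\to\infty$, $\lambda_1=1$, $\|w_1-w^*\|=O(1)$ and $\sigma$ bounded away from $0$ and $\infty$. Suppose that $k/n\to0$, $\Lambda/n\to0$ and $\mathcal C$ is $o(1)$-coupled. Suppose also that, with probability tending to one, a feasible interpolator exists within distance $\bar\rho\ge\rho_0$ of $w^*$, where $\lambda_{k+1}\bar\rho^2\to0$. Then $\mathcal E(W_\infty)\to0$ in probability, for any admissible stepsizes.

*Proof.* We have $\rho_*\ge\rho_0\to\infty$. With probability tending to one, $\|\mathbf X\|^2\ge n/2$ and so $\eta\le1$. Apply Theorem 3.3 with $\delta\to0$ sufficiently slowly. □

For $\bar\rho=O(\rho_0)$, the last condition reads $n\lambda_{k+1}/\Lambda\to0$. Up to the choice of $k$, these are the usual sufficient conditions on the spectrum for unconstrained benign overfitting [1, 12], which ask instead that $\epsilon:=n\sum_{i>k}\lambda_i^2/\Lambda^2\to0$. Indeed, $\epsilon\le n\lambda_{k+1}/\Lambda$. Conversely, adding $\lceil n\sqrt\epsilon\rceil$ directions to the head changes $\Lambda$ by a factor $1-o(1)$ and leaves only eigenvalues of size at most $\epsilon^{1/4}\Lambda/n$.

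To prove the theorem, we use one more property of $W_\infty$. Besides being close to $W^\circ$, it has almost the same height. The next lemma shows that the set of such points has small Gaussian width.

For a centred Gaussian vector $g$ with an independent copy $g'$, write $\operatorname{wd}(\mathcal A)=\mathbb E_{g'}\sup_{u\in\mathcal A}\langle g',u\rangle$.

**Lemma 3.5.** Let $\mathcal S$ be any closed convex set containing $0$, and let $x$ be the sliding path whose force $g$ is any centred Gaussian vector. For $T,\varepsilon>0$, put $\bar h=\mathbb Eh(T)$ and

$$\mathcal N_\varepsilon(g)=\{u\in\mathcal S:\ \|u-x(T)\|\le\varepsilon,\ \langle g,u\rangle\ge h(T)-\varepsilon\}.$$

Then for every $J\ge1$,

$$\mathbb E\operatorname{wd}(\mathcal N_\varepsilon(g))\le\frac{2\bar h}{\sqrt J}+2\varepsilon\sqrt J\,e^J\Big(1+\sqrt{\bar h/T}\Big).$$

The idea is to rotate the force slightly towards $g'$. A point of $\mathcal N_\varepsilon(g)$ which is correlated with $g'$ gains height to first order in the angle. The path for the rotated force cannot gain any on average, because its law is unchanged.

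*Proof.* Let $V$ denote the left-hand side. Let $z$ be a measurable maximiser of $\langle g',\cdot\rangle$ over the nonempty compact set $\mathcal N_\varepsilon(g)$. For $0<\varphi\le1$, put $\tilde g=g\cos\varphi+g'\sin\varphi$, with path $\tilde x$ and height $\tilde h$. The pair $(g,\tilde g)$ is exchangeable, and

$$\mathbb E\langle\tilde g,z\rangle-\bar h\ge V\sin\varphi-\varphi^2\bar h/2-\varepsilon. \tag{3.1}$$

**Claim 1.** For $\tau\le T$, $\ \mathbb E\|x(\tau)-\tilde x(\tau)\|^2\le2\varphi^2T\bar h$.

By (2.1), $\frac{d}{d\tau}\|x-\tilde x\|^2\le2\langle g-\tilde g,x-\tilde x\rangle$. Since $\mathbb E\langle\tilde g,x\rangle=\mathbb E\langle g,\tilde x\rangle=\cos\varphi\,\mathbb Eh$, the right-hand side has mean $4(1-\cos\varphi)\mathbb Eh(\tau)\le2\varphi^2\bar h$. Integrating proves the claim.

For $0<\ell\le T$, define

$$m(\ell)=\frac{\bar h-\mathbb Eh(T-\ell)}{\ell},\qquad\Gamma(\ell)=\frac{\ell^2m(\ell)}2-\int_0^\ell a\,m(a)\,da .$$

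As $\mathbb Eh$ is concave and nondecreasing, $0\le m\le\bar h/T$.

**Claim 2.** There exists $\ell\in[e^{-J}T,T]$ with $\Gamma(\ell)\le\ell^2\bar h/(4TJ)$.

The function $\psi(\ell)=\ell^{-2}\int_0^\ell a\,m(a)\,da$ takes values in $[0,\bar h/(2T)]$, and $\psi'(\ell)=2\Gamma(\ell)/\ell^3$. Therefore

$$\int_{e^{-J}T}^T\frac{\Gamma(\ell)}{\ell^2}\,\frac{d\ell}\ell\le\frac{\bar h}{4T},$$

which proves the claim.

Fix this $\ell$. Write $x_-=x(T-\ell)$ and $x_+=x(T)$, and similarly for $\tilde x$. Integrating (2.1) for $\tilde x$ gives

$$\int_{T-\ell}^T\big(\langle\tilde g,z\rangle-\tilde h\big)\,d\tau\le\tfrac12\|\tilde x_--z\|^2-\tfrac12\|\tilde x_+-z\|^2=\tfrac12\|\tilde x_+-\tilde x_-\|^2+\langle\tilde x_+-\tilde x_-,\,z-\tilde x_+\rangle .$$

Since $\tilde h'=\|\tilde x'\|^2$, Cauchy–Schwarz gives $\mathbb E\|\tilde x_+-\tilde x_-\|^2\le\ell^2m(\ell)$. Taking expectations and using $\|z-x_+\|\le\varepsilon$,

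$$\ell\big(\mathbb E\langle\tilde g,z\rangle-\bar h\big)\le\Gamma(\ell)+\varepsilon\ell\sqrt{\bar h/T}+\mathbb E\langle\tilde x_+-\tilde x_-,\,x_+-\tilde x_+\rangle. \tag{3.2}$$

Exchangeability makes the last term of second order in $\varphi$. Averaging it with the same expression with $g$ and $\tilde g$ swapped, we find that it equals

$$\tfrac12\mathbb E\big[\langle\tilde x_--x_-,\,\tilde x_+-x_+\rangle-\|\tilde x_+-x_+\|^2\big]\le\tfrac18\mathbb E\|\tilde x_--x_-\|^2\le\tfrac14\varphi^2T\bar h,$$

by Claim 1. Combining this with (3.1), (3.2) and Claim 2,

$$V\sin\varphi\le\bar h\Big(\frac{\varphi^2}2+\frac{\ell}{4TJ}+\frac{\varphi^2T}{4\ell}\Big)+\varepsilon\Big(1+\sqrt{\bar h/T}\Big).$$

Choose $\varphi=\ell/(T\sqrt J)$. The first term on the right is then at most $\varphi\bar h/\sqrt J$. The result follows from $\sin\varphi\ge\varphi/2$ and $\varphi\ge e^{-J}/\sqrt J$. □

*Proof of Theorem 3.3.* Normalise as in Section 2.2 at the radius

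$$\rho=\max\{a\le\bar\rho:\omega(a)\le1+3\delta\}\ge\rho_* .$$

Conditions (1.2) and (1.3) hold at this radius. We work on the good event. By enlarging $K$, we may assume that its probability exceeds $1/2$.

A solution of norm at most $1$ exists: by hypothesis if $\rho=\bar\rho$, and by (2.3) otherwise. Lemma 2.3 therefore applies. It gives $\beta:=\beta(v_\infty)\lesssim1$ and $Qv_\infty=u+b$, where

$$y=\mathbf Hv_\infty+\mathbf Bu+\mathbf Bb,\qquad u\in\mathcal S_3,\qquad\|b\|+\|\mathbf Bb\|\lesssim\delta,\qquad\langle g,u\rangle\ge1-K\delta. \tag{3.3}$$

By (2.2), it suffices to prove $\beta^2\lesssim1/\log(1/\delta)$. Put $s=\delta^{1/10}$.

**Case 1:** $\omega(3)\le1+s$. Here the tail has almost no spare capacity. By (G1), (G2) and (3.3),

$$1-6\delta\beta+(1-3\delta)^2\beta^2\le\|y-\mathbf Hv_\infty\|^2\le(1+s+K\delta)^2,$$

so $\beta^2\lesssim s$, which is enough.

**Case 2:** $\omega(3)>1+s$. We first replace $\tau_*$ by a deterministic time. Concavity gives

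$$\omega(\tfrac12)\le\tfrac54\omega(1)-\tfrac14\omega(3)\le1+4\delta-s/4 .$$

By (G2), no point of $\mathcal S_{1/2}$ has height $1$. Hence $\tau_*\ge\|x_*\|^2\ge1/4$ on the good event, and also $\tau_*\le18/s$ by Lemma 2.4. Let $T$ be a median of $\tau_*$. Then $1/4\le T\le18/s$, and $1$ is a median of $h(T)$.

By Proposition A.2, $\sqrt{h(T)}$ is $\sqrt T$-Lipschitz in $g$. Gaussian concentration gives $\bar h\lesssim1$ and, with high probability, $|h(T)-1|\lesssim\delta/\sqrt s$. The speed bound of Lemma 2.4 then gives $\|x(T)-x_*\|\lesssim\delta s^{-3/2}$. Together with Proposition 2.5 and (3.3), we obtain

$$\|u-x(T)\|\lesssim\delta^{1/2}s^{-3/2}=\delta^{0.35},\qquad\langle g,u\rangle\ge h(T)-K\delta/\sqrt s .$$

Thus $u\in\mathcal N_\varepsilon(g)$ for $\varepsilon=\delta^{1/3}$. In particular, all points of $\mathcal N_\varepsilon(g)$ have norm at most $4$.

Now apply Lemma 3.5 with $2\varepsilon$ and $J=\frac16\log(1/\delta)$. By Markov's inequality, the set of forces $g^\circ$ satisfying

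$$\operatorname{wd}(\mathcal N_{2\varepsilon}(g^\circ))\le K/\sqrt{\log(1/\delta)}$$

has probability at least $1/2$. By Gaussian isoperimetry, with high probability there is such a $g^\circ$ with $\|g-g^\circ\|\le2\delta$. Replacing $g$ by $g^\circ$ changes $x(T)$ and $h(T)$ by at most $K\delta/s$, by Proposition A.2. It changes $\langle g,z\rangle$ by at most $8\delta$ for $\|z\|\le4$. Consequently $\mathcal N_\varepsilon(g)\subseteq\mathcal N_{2\varepsilon}(g^\circ)$.

Finally, $\mathcal N_\varepsilon(g)$ is independent of $\mathbf Z$. Proposition A.1, applied conditionally on $g$, shows that with high probability

$$\|\mathbf Zu\|\le\operatorname{wd}(\mathcal N_\varepsilon(g))+12\delta\lesssim1/\sqrt{\log(1/\delta)} .$$

The last $n-1$ coordinates of $y$ vanish. Hence (3.3) and (G1) give $(1-6\delta)\beta\le\|\mathbf Zu\|+K\delta$, as required. None of the events used depends on $w_1$ or $\eta$. □

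## 3.3 The Minimum Norm Feasible Interpolator

Could we have analysed $W^\dagger$ from (1.1) instead, and are the hypotheses of Theorem 3.3 needed? One family of examples addresses both questions.

Write $w=(a,b,f,u)\in\mathbb R^3\times\mathbb R^{n^2}$. Let $w^*=w_1=0$, $\sigma=1$ and $\eta=\eta_n\to0$, and define

$$\mathcal C_1=\{\|u\|\le a+b,\ \ 3\|u\|\le1+b\},\qquad\mathcal C_2=\mathcal C_1\cap\{\|u\|\le\tfrac12+5a+f\}.$$

Let $\mathbf c$ be diagonal, with variance $\gamma$ in one coordinate and $1/n$ in all the others.

**Theorem 3.6.** For every sufficiently small fixed $\gamma>0$, the following hold as $n\to\infty$. Limits are in probability, and inequalities hold with probability tending to one.

1. If $\mathcal C=\mathcal C_1$ and $a$ has variance $\gamma$, then $\mathcal E(W^\dagger)\to0$ and $\mathcal E(W_\infty)\ge\gamma/100$.
2. If $\mathcal C=\mathcal C_2$ and $f$ has variance $\gamma$, then $\mathcal E(W_\infty)\to0$ and $\mathcal E(W^\dagger)\ge\gamma/200^2$.

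*Proof.* We first find the sliding path in $\mathcal C_1$. The force $\mathbf X^T\xi/n$ is within $o(1)$ of $(0,0,0,e)$ for a random unit vector $e$. For the latter force, (2.1) is satisfied by the following path. It moves with velocity $(\frac13,\frac13,0,\frac23e)$ until it reaches $(\frac15,\frac15,0,\frac25e)$, and then with velocity $(0,\frac3{10},0,\frac1{10}e)$. It reaches height $1$ at

$$(\tfrac15,\,2,\,0,\,e).$$

By Proposition A.2, $\mathcal P$ is within $o(1)$ of this polygon and $W^\circ$ is within $o(1)$ of its endpoint. This holds both for $k=0$ and when the head is the $f$-axis. In either case $\rho_0\to1$ and $\omega(6)\ge2$ for large $n$, so Theorem 2.2 applies to $\mathcal C_1$ with $s=1$ and $\rho\le6$.

Next, let $\mathbf X_u$ be the last $n^2$ columns of $\mathbf X$. Then $\mathbf X_u\mathbf X_u^T/n\to I$ in operator norm. Hence, uniformly over bounded $(a,b,f)$, the least norm of a vector $u$ completing them to an interpolator is $\sqrt{1+\gamma z^2}+o(1)$, where $z$ is the coordinate of variance $\gamma$.

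For the first statement, apply Theorem 2.2 with $k=0$ and $\delta=6\sqrt\gamma$. For small $\gamma$, the limit has $a\ge1/10$, so $\mathcal E(W_\infty)\ge\gamma/100$. On the other hand, feasible interpolators of bounded norm have $\|u\|\ge1-o(1)$ and $b\ge2-o(1)$. Their squared norm is thus at least $a^2+5-o(1)$, while $a=f=0$ achieves $5+o(1)$. So $W^\dagger$ is bounded and has $a\to0$, which gives $\mathcal E(W^\dagger)\to0$.

For the second statement, first run the algorithm on $\mathcal C_1$. This set is $0$-coupled for $k=1$, so Theorems 2.2 and 3.1 apply with $\delta\to0$ slowly. The excess risk tends to zero and all iterates are within $o(1)$ of the polygon. On the polygon, the additional constraint of $\mathcal C_2$ has slack at least $1/2$. Hence the runs on $\mathcal C_1$ and $\mathcal C_2$ coincide.

In contrast, an interpolator in $\mathcal C_2$ with $|f|\le1/200$ has squared norm at least $5+0.099^2-o(1)$. Taking $f=1/52$, $a=5/52+O(\gamma)+o(1)$ and $b=2+O(\gamma)+o(1)$ achieves $5+1/104+O(\gamma)+o(1)$, which is smaller for small $\gamma$. So $W^\dagger$ has $|f|>1/200$. □

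In the first example with $k=1$, all hypotheses of Theorem 3.3 hold with $\delta\to0$, except weak coupling. With $k=0$, they all hold except the bound on $\lambda_{k+1}\bar\rho^2$. Therefore neither hypothesis can be dropped, even if we assume that $W^\dagger$ is consistent.

The second covariance on $\mathcal C_1$ shows something else. There $W_\infty$ has $a\to1/5$, while $W^\dagger$ has $a\to0$ by the argument above. So our theorems give benign overfitting in cases where (1.1) is not even approximately the limit.

# Chapter 4

# Conclusion

We asked which interpolator projected gradient descent selects and whether it generalises. With many directions of low variance, weak coupling and strict feasibility, the algorithm follows a path driven by one constant force. Its endpoint need not minimise the norm. The overfitting is benign nonetheless, even without strict feasibility, because nearby points of the same height have little capacity left to fit an error in the signal. Strong coupling can destroy this, and it can do so without affecting the minimum norm feasible interpolator.

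Our proofs use Gaussian features, the squared loss and a quadratic mirror map. We do not know whether the logarithmic rate in Theorem 3.3 is optimal. For other mirror maps, the Euclidean comparison of two trajectories in Chapter 2 is unavailable, and both questions remain open.

# Appendix A

# Gaussian Matrices and Convex Flows

We use Gaussian concentration and isoperimetry in the following form (Ledoux [13]). An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $La$ with probability at most $2e^{-a^2/2}$. The $a$-neighbourhood of a set of probability at least $1/2$ has probability at least $1-e^{-a^2/2}$.

**Proposition A.1.**

1. Let $\mathbf G$ have $m\le n$ i.i.d. centred Gaussian rows, distributed as $g$, whose covariance has norm at most $\delta^2/n$. Let $\mathcal A$ be a nonempty compact subset of the ball of radius $a$ about $0$. With probability at least $1-Ke^{-n}$,

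$$\Big|\sup_{u\in\mathcal A}\langle q,\mathbf Gu\rangle-\operatorname{wd}(\mathcal A)\Big|\le3a\delta\qquad\text{for all unit }q\in\mathbb R^m.$$

2. Let $k\le\delta^2n$ with $\delta\le1$. With probability at least $1-Ke^{-n\delta^2}$, an $n\times k$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries has all singular values in $[1-3\delta,1+3\delta]$, and its first row has norm at most $3\delta$.

*Proof.* The Chevet–Gordon inequalities [9] place the expected maximum and the expected minimum over $q$ within $a\delta\sqrt{m/n}$ of $\operatorname{wd}(\mathcal A)$. Both are $a\delta/\sqrt n$-Lipschitz in the underlying standard Gaussian variables, which gives the first part.

The same inequalities place the expected extreme singular values within $\sqrt{k/n}$ of $1$, and the first row has expected norm at most $\sqrt{k/n}$. These quantities are $n^{-1/2}$-Lipschitz. □

**Proposition A.2.** The sliding path exists and is unique. Its speed $\|x'\|$ is nonincreasing and $h'=\|x'\|^2$. In particular, $h$ is concave and nondecreasing, the length up to time $\tau$ is at most $\sqrt{\tau h(\tau)}$, and $\|x'(\tau)\|^2\le h(\tau)/\tau$. For two forces $g$ and $\tilde g$,

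$$\|x(\tau)-\tilde x(\tau)\|\le\tau\|g-\tilde g\|,\qquad\Big|\sqrt{h(\tau)}-\sqrt{\tilde h(\tau)}\Big|\le\sqrt\tau\,\|g-\tilde g\| .$$

*Proof.* The path is the gradient flow of the closed convex function equal to $-\langle g,\cdot\rangle$ on $\mathcal S$ and $+\infty$ elsewhere. The first two sentences follow from Brezis [4, Theorems 3.1 and 3.2], and the third follows from them by Cauchy–Schwarz.

Adding (2.1) for the two paths gives $\frac12\frac{d}{d\tau}\|x-\tilde x\|^2\le\langle g-\tilde g,x-\tilde x\rangle$, which proves the first inequality. Using (2.1) again,

$$\tilde h-h\le\langle\tilde g-g,\tilde x\rangle+\langle x',\tilde x-x\rangle\le\sqrt\tau\,\|g-\tilde g\|\Big(\sqrt{\tilde h}+\sqrt h\Big).$$

The second inequality follows by symmetry. □
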